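\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\FD}[3]{{}_{#1}\mathcal{D}_{#2}^{#3}}
\newcommand{\FI}[3]{{}_{#1}I_{#2}^{#3}}

\begin{document}

\title{An elementary proof of the Euler--Lagrange equation for\\
isoperimetric problems with Riemann--Liouville derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the necessary optimality
condition of Almeida, Ferreira and Torres for variational problems
with one integral constraint and with left and right Riemann--Liouville
derivatives of orders in $(0,1)$, under their regularity assumptions.
A second difference replaces fractional integration by parts and the
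fundamental lemma. The intermediate value theorem replaces the
implicit function theorem and the multiplier rule. The same argument
covers abnormal extremizers and integrals taken over a subinterval.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification 2020:} 49K05, 26A33.

\smallskip
\noindent\textbf{Keywords:} isoperimetric constraint,
Riemann--Liouville derivative, tent function.


\section{Introduction}

Optimizing one integral while another is held fixed is among the oldest
problems of analysis \cite{Blasjo}. The classical answer is that a
solution satisfies the Euler--Lagrange equation of a linear combination
of the two integrands \cite{Brunt}. For Lagrangians with fractional
derivatives, Euler--Lagrange equations were obtained by Riewe
\cite{Riewe}, by Agrawal \cite{Agrawal}, and by Atanackovi\'c, Konjik
and Pilipovi\'c \cite{AKP}. The isoperimetric theorem for left and right
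Riemann--Liouville derivatives is due to Almeida, Ferreira and Torres
\cite[Theorem~6]{AFT}.

The proof in \cite{AFT} quotes four results: fractional integration by
parts \cite{Samko}, the fundamental lemma of the calculus of variations,
the implicit function theorem, and the Lagrange multiplier rule. Later
work offers substitutes. The first two can be traded for a fractional
du~Bois-Reymond lemma \cite{BI,Ferreira,LT}. In the Riemann--Liouville
case, Bourdin and Idczak \cite{BI} derive such a lemma from the semigroup
law, the duality of fractional integrals, and the classical
du~Bois-Reymond lemma. The last two can be traded for local inversion of
a map of the plane, as in the recent treatment of a Caputo problem in
\cite{YYM}, or for a sequence of penalized minimization problems
\cite{BP,HS}.

The proof given here needs neither the four results nor these
substitutes. It has two steps. First, the first variation along a tent
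function is exactly a second difference of an explicit function $\Phi$,
and $\Phi''$ is the Euler--Lagrange expression by the very definition of
the Riemann--Liouville derivatives. Second, we choose the multiplier
\emph{before} restoring the constraint, so that the correction has no
first-order effect. The coefficient of the correction then only has to
be bounded, and the intermediate value theorem supplies it.

Both steps have ancestors. Varying a curve by a tent goes back to Euler's
broken lines. Pooseh, Almeida and Torres \cite{PAT} used tents, with
Gr\"unwald--Letnikov approximations, to solve fractional variational and
isoperimetric problems numerically. Taking second differences of a
second primitive is Riemann's device from the theory of trigonometric
series. Our second step is a one-dimensional form of the known
fixed-point approach to multiplier rules; see Halkin \cite{Halkin}.
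The contribution of this note is the proof built on the exact identity
\eqref{key} below, and not the theorem itself.

Section~\ref{sec2} fixes notation and computes the fractional derivatives
of a tent. Section~\ref{sec31} proves the theorem and its abnormal
version (Theorems~\ref{main} and~\ref{abnormal}). Section~\ref{sec32}
applies the same proof to integrals over a subinterval.


\section{Preliminaries on fractional derivatives}
\label{sec2}

Derivatives at the ends of an interval are one-sided, and $z_+=\max\{z,0\}$.

\begin{defn}
\label{RL}
Let $p\in C[a,b]$ and $0<\gamma<1$. The left and right fractional
integrals of $p$ of order $1-\gamma$ are
$$
\FI{a}{x}{1-\gamma}p=\int_a^x\frac{(x-t)^{-\gamma}}{\Gamma(1-\gamma)}\,p(t)\,dt,
\qquad
\FI{x}{b}{1-\gamma}p=\int_x^b\frac{(t-x)^{-\gamma}}{\Gamma(1-\gamma)}\,p(t)\,dt.
$$
Its left and right Riemann--Liouville derivatives of order $\gamma$ are
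$$
\FD{a}{x}{\gamma}p=\frac{d}{dx}\,\FI{a}{x}{1-\gamma}p,
\qquad
\FD{x}{b}{\gamma}p=-\frac{d}{dx}\,\FI{x}{b}{1-\gamma}p.
$$
\end{defn}

Both integrals are continuous in $x\in[a,b]$, as one sees by rescaling
the interval of integration to $[0,1]$. By a \emph{tent} we mean a function
$$
\tau_{s,h}(x)=(h-|x-s|)_+,\qquad a\le s-h<s+h\le b.
$$
Every tent vanishes at $a$ and $b$. We put
$$
k_\gamma(z)=\frac{z_+^{1-\gamma}}{\Gamma(2-\gamma)}\quad(0\le\gamma<1),
\qquad
\Delta_h\varphi(s)=\varphi(s+h)-2\varphi(s)+\varphi(s-h),
$$
where $\Delta_h$ always acts on the variable $s$. Thus $k_0(z)=z_+$ and
\begin{equation}
\label{tent}
\tau_{s,h}(x)=\Delta_hk_0(x-s)=\Delta_hk_0(s-x).
\end{equation}

\begin{lem}
\label{lem}
For $0<\gamma<1$, a tent has the continuous fractional derivatives
$$
\FD{a}{x}{\gamma}\tau_{s,h}=\Delta_hk_\gamma(x-s),
\qquad
\FD{x}{b}{\gamma}\tau_{s,h}=\Delta_hk_\gamma(s-x).
$$
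\end{lem}

\begin{proof}
For $c\in[a,b]$ we have
$$
\int_a^x(x-t)^{-\gamma}(t-c)_+\,dt=\frac{(x-c)_+^{2-\gamma}}{(1-\gamma)(2-\gamma)}.
$$
Hence $\FD{a}{x}{\gamma}k_0(x-c)=k_\gamma(x-c)$ and, by reflection,
$\FD{x}{b}{\gamma}k_0(c-x)=k_\gamma(c-x)$. Now use \eqref{tent}.
\end{proof}


\section{Main results}

Let $0<\alpha,\beta<1$. Let $L(x,y,u,v)$ and $g(x,y,u,v)$ be continuous
on $[a,b]\times\mathbb{R}^3$, together with their first partial
derivatives in $y,u,v$. (In \cite{AFT} they are of class $C^2$.)
A function $y\in C[a,b]$ is \emph{admissible} if $\FD{a}{x}{\alpha}y$ and
$\FD{x}{b}{\beta}y$ are continuous on $[a,b]$; nothing is required of a
derivative that occurs in neither $L$ nor $g$. Local extrema may be taken
with respect to any norm on the linear space of admissible functions.

We abbreviate $[y]=(x,y(x),\FD{a}{x}{\alpha}y,\FD{x}{b}{\beta}y)$. If $f$
is a linear combination of $L$ and $g$, then $f_y,f_u,f_v$ denote its
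partial derivatives at $[y]$, regarded as functions of $x$. As in
\cite{AFT}, we assume for the function $y$ under consideration that
\begin{equation}
\label{H}
\FD{x}{b}{\alpha}f_u\ \text{ and }\ \FD{a}{x}{\beta}f_v\
\text{ exist and are continuous on $[a,b]$, for $f=L$ and $f=g$.}
\tag{H}
\end{equation}


\subsection{The isoperimetric problem}
\label{sec31}

The problem is to minimize or maximize
\begin{equation}
\label{J}
\mathcal{J}(y)=\int_a^bL[y]\,dx
\end{equation}
over the admissible functions with
\begin{equation}
\label{C}
y(a)=y_a,\qquad y(b)=y_b,\qquad \mathcal{I}(y)=\int_a^bg[y]\,dx=l,
\end{equation}
where $y_a$, $y_b$ and $l$ are given.

\begin{defn}
We call $y$ an \emph{extremal} for $\mathcal{I}$ if
$g_y+\FD{x}{b}{\alpha}g_u+\FD{a}{x}{\beta}g_v=0$ on $[a,b]$.
\end{defn}

\begin{thm}[{\cite[Theorem~6]{AFT}}]
\label{main}
Let $y$ be a local minimizer or maximizer of \eqref{J} subject to
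\eqref{C}, and assume \eqref{H}. If $y$ is not an extremal for
$\mathcal{I}$, then there is $\lambda\in\mathbb{R}$ for which
$F=L-\lambda g$ satisfies
\begin{equation}
\label{EL}
F_y+\FD{x}{b}{\alpha}F_u+\FD{a}{x}{\beta}F_v=0\quad\text{on }[a,b].
\end{equation}
\end{thm}

\begin{proof}
Denote the first variation, which is linear in $f$ and in $\eta$, by
$$
\delta_f(\eta)=\int_a^b\left(f_y\,\eta+f_u\,\FD{a}{x}{\alpha}\eta
+f_v\,\FD{x}{b}{\beta}\eta\right)dx.
$$

\emph{Step 1: if $\delta_f$ vanishes on all tents, then \eqref{EL} holds
with $f$ in place of $F$.} For $s\in[a,b]$ let
$$
\Phi_f(s)=\int_a^b\bigl(f_y(x)\,k_0(s-x)+f_u(x)\,k_\alpha(x-s)
+f_v(x)\,k_\beta(s-x)\bigr)\,dx.
$$
By \eqref{tent} and Lemma~\ref{lem},
\begin{equation}
\label{key}
\delta_f(\tau_{s,h})=\Phi_f(s+h)-2\Phi_f(s)+\Phi_f(s-h).
\end{equation}
Since $k_\gamma'(z)$ is $z^{-\gamma}/\Gamma(1-\gamma)$ for $z>0$ and $0$
for $z<0$, differentiation under the integral gives
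\begin{equation}
\label{prime}
\Phi_f'(s)=\int_a^sf_y\,dx-\FI{s}{b}{1-\alpha}f_u+\FI{a}{s}{1-\beta}f_v.
\end{equation}
(Fubini's theorem justifies this, because $k_\gamma'$ is locally
integrable and the right side is continuous.) If \eqref{key} is always
zero, its derivative in $h$ gives $\Phi_f'(s+h)=\Phi_f'(s-h)$. So
$\Phi_f'$ is constant on $[a,b]$. By Definition~\ref{RL} and \eqref{H},
differentiating \eqref{prime} gives the required equation.

\medskip
\emph{Step 2: for a suitable $\lambda$, $\delta_F$ vanishes on all tents.}
As $y$ is not an extremal for $\mathcal{I}$, Step~1 provides a multiple
$\zeta$ of a tent with $\delta_g(\zeta)=1$. Take $\lambda=\delta_L(\zeta)$,
so that $\delta_F(\zeta)=0$. Given a tent $\tau$, put
$$
y_{\epsilon,t}=y+\epsilon(\tau+t\zeta),\qquad |t|\le M:=|\delta_g(\tau)|+1.
$$
These functions are admissible, have the same boundary values as $y$, and
tend to $y$ in norm as $\epsilon\to0$, uniformly in $t$. By the mean value
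theorem and the uniform continuity of the partial derivatives of $f$ on
compact sets,
\begin{equation}
\label{lim}
\frac1\epsilon\int_a^b\bigl(f[y_{\epsilon,t}]-f[y]\bigr)\,dx
\longrightarrow\delta_f(\tau)+t\,\delta_f(\zeta)
\quad\text{as $\epsilon\to0$, uniformly for $|t|\le M$.}
\end{equation}

For $f=g$ the limit is $\delta_g(\tau)+t$, which is negative at $t=-M$ and
positive at $t=M$. The left side is continuous in $t$. So for every small
$\epsilon\ne0$ it vanishes at some $t\in[-M,M]$. Call the corresponding
function $y_\epsilon$; it satisfies \eqref{C}.

For $f=F$ the limit is $\delta_F(\tau)$, whatever $t$ is. Since
$\mathcal{I}(y_\epsilon)=\mathcal{I}(y)$, we obtain
$$
\frac{\mathcal{J}(y_\epsilon)-\mathcal{J}(y)}{\epsilon}
\longrightarrow\delta_F(\tau).
$$
By optimality the numerator does not change sign for small $|\epsilon|$,
while $\epsilon$ takes both signs. Therefore $\delta_F(\tau)=0$, and Step~1
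yields \eqref{EL}.
\end{proof}

\begin{rem}
It is noted in \cite{AFT} that $\alpha$ or $\beta$ may also equal $1$, the
derivatives then being $d/dx$ and $-d/dx$. In that case replace the tents
by the $C^1$ functions $\eta=\int_s^{s+r}\tau_{\sigma,h}\,d\sigma$, where
$h,r>0$, $a\le s-h$ and $s+r+h\le b$. Their derivatives of order
$\gamma\le1$ are obtained by integrating the formulas of Lemma~\ref{lem}
in $\sigma$, with $k_1$ the unit step function. Thus
$\delta_f(\eta)=\int_s^{s+r}\Delta_h\Phi_f(\sigma)\,d\sigma$, and
\eqref{prime} holds with integrals of order $0$ read as the identity. If
all $\delta_f(\eta)$ vanish, then so does $\Delta_h\Phi_f$, by continuity.
The rest of the proof is the same.
\end{rem}

\begin{rem}
\label{integral}
Assumption \eqref{H} served only to differentiate \eqref{prime} term by
term. Without it, the proof gives the theorem in integral form: if
$\Phi_g'$ is not constant, then $\Phi_F'$ is constant for
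$\lambda=\delta_L(\zeta)$.
\end{rem}

\begin{example}
Take the data $[a,b]=[0,1]$, $L=x^4+u^2$, $g=x^2u$ and $l=1/5$ from
\cite[Example~1]{AFT}, and prescribe $y(0)=0$, $y(1)=2/\Gamma(\alpha+3)$.
The function $y=2x^{\alpha+2}/\Gamma(\alpha+3)$ has
$\FD{0}{x}{\alpha}y=x^2$, so it is a minimizer by the Cauchy--Schwarz
inequality. Here $g_u=x^2$ and
$\Phi_g'(s)\sim-(1-s)^{1-\alpha}/\Gamma(2-\alpha)$ as $s\to1$. Hence
\eqref{H} fails at the right endpoint, but Remark~\ref{integral} applies.
Since $\delta_L=2\delta_g$, the multiplier is $\lambda=2$.
\end{example}

The abnormal case needs no further variation.

\begin{thm}[{\cite[Theorem~7]{AFT}}]
\label{abnormal}
Let $y$ be a local minimizer or maximizer of \eqref{J} subject to
\eqref{C}, and assume \eqref{H}. Then \eqref{EL} holds with
$F=\lambda_0L-\lambda g$ for some $(\lambda_0,\lambda)\ne(0,0)$.
\end{thm}

\begin{proof}
If $y$ is an extremal for $\mathcal{I}$, take $(\lambda_0,\lambda)=(0,1)$.
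Otherwise take $\lambda_0=1$ and apply Theorem~\ref{main}.
\end{proof}


\subsection{Extension to a subinterval}
\label{sec32}

Following \cite{AFT,AKP}, let $a\le A<B\le b$ and integrate over $[A,B]$
only, with the fractional derivatives in $[y]$ still based at $a$ and $b$:
\begin{equation}
\label{sub}
\int_A^BL[y]\,dx\longrightarrow\text{extr},\qquad
\int_A^Bg[y]\,dx=l,\qquad y(a)=y_a,\quad y(b)=y_b.
\end{equation}
For an integrand $f$, the Euler--Lagrange equation becomes the system
\begin{equation}
\label{sys}
\begin{cases}
\FD{x}{B}{\alpha}f_u-\FD{x}{A}{\alpha}f_u=0&\text{on }[a,A],\\[3pt]
f_y+\FD{x}{B}{\alpha}f_u+\FD{A}{x}{\beta}f_v=0&\text{on }[A,B],\\[3pt]
\FD{A}{x}{\beta}f_v-\FD{B}{x}{\beta}f_v=0&\text{on }[B,b].
\end{cases}
\end{equation}
The first line is absent if $A=a$, and the last if $B=b$.

\begin{thm}[{\cite[Theorems~10 and~11]{AFT}}]
Let $y$ be a local minimizer or maximizer for \eqref{sub}, and assume
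\eqref{H}. Then \eqref{sys} holds with $f=\lambda_0L-\lambda g$ for some
$(\lambda_0,\lambda)\ne(0,0)$. If \eqref{sys} fails for $f=g$, in
particular if its middle line fails, one can take $\lambda_0=1$.
\end{thm}

\begin{proof}
Replace $\int_a^b$ by $\int_A^B$ in $\delta_f$, $\Phi_f$ and \eqref{lim},
keeping all the tents of $[a,b]$. Identity \eqref{key} is unchanged, and
\eqref{prime} becomes
$$
\Phi_f'(s)=
\begin{cases}
-\FI{s}{B}{1-\alpha}f_u+\FI{s}{A}{1-\alpha}f_u&\text{on }[a,A],\\[3pt]
\int_A^sf_y\,dx-\FI{s}{B}{1-\alpha}f_u+\FI{A}{s}{1-\beta}f_v&\text{on }[A,B],\\[3pt]
\int_A^Bf_y\,dx+\FI{A}{s}{1-\beta}f_v-\FI{B}{s}{1-\beta}f_v&\text{on }[B,b].
\end{cases}
$$
If $\delta_f$ vanishes on all tents, this function is constant as before,
and differentiating term by term gives \eqref{sys}.

To see that each term can be differentiated, note that for $s<B$ the
integrals $\FI{s}{B}{1-\alpha}f_u$ and $\FI{s}{b}{1-\alpha}f_u$ differ by a
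smooth function of $s$. So the former is $C^1$ on $[a,B)$ by \eqref{H}.
Likewise $\FI{A}{s}{1-\beta}f_v$ is $C^1$ on $(A,b]$. Thus, near any point
of any of the three closed intervals, all but at most one of the terms in
the corresponding line are known to be $C^1$. Their sum is constant, so
the remaining term is $C^1$ too.

This proves Step~1 with \eqref{sys} in place of \eqref{EL}. If \eqref{sys}
holds for $g$, take $(\lambda_0,\lambda)=(0,1)$. If not, $\delta_g$ is
nonzero on some tent, and Step~2 applies without change and gives
$\lambda_0=1$.
\end{proof}


\end{document}
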